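# Globally Near-Optimal Policies for Hierarchies of Reward Machines in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchy of reward machines (HRM) specifies a reinforcement learning task through finite-state machines that call each other. Solving its subtasks independently can lose all the reward, while solving the flattened task takes exponential time. We determine the cost of being nearly *globally optimal*. For any fixed discount factor and $\varepsilon>0$, we compute a policy of value at least $(V^*)^{1+\varepsilon}$ in time $N^{O(\log N)}$, where $N$ is the size of the HRM and of the tabular environment. This approximates the effective completion time within $1+\varepsilon$, even when that time is exponential. The dynamics are arbitrary and the machines may be recursive. The time is polynomial for a fixed set of propositions, and a second algorithm is fully polynomial when subtasks have boundedly many exits. Under the Exponential Time Hypothesis, all three exponents are optimal up to constant factors. Unconditionally, $N^{\Theta(\log N)}$ options are sufficient and, in the worst case, necessary.

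## 1. Introduction

A quarter of a century ago, Dietterich (2000) described the price of reuse in hierarchical reinforcement learning (HRL). A subtask policy that ignores its caller can be used everywhere, but it may finish in a state that is bad for whatever comes next. Such policies are *recursively optimal*. A *globally optimal* policy may need a different behavior for every call stack.

Hierarchies of reward machines (HRMs; Furelos-Blanco et al., 2023) turn this tension into a precise question. An HRM describes a task without restricting the agent's policies, and it can be exponentially smaller than any flat reward machine (RM; Toro Icarte et al., 2022) for that task. Its authors give an algorithm that aims at recursive optimality and leave global optimality open. Can an agent approach the global optimum without paying for the flat machine?

Let $N$ be the input size, $\gamma$ the discount factor, and $\theta=\ln(1/\gamma)\ge 1-\gamma$. Our *contributions* are as follows.

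1. We give a *quasi-polynomial approximation scheme* (Section 4). It finds a policy of value at least $(V^*)^{1+\varepsilon}$ in time
$$\mathrm{poly}(N)\cdot(2k)^{O(\log(2b)/(\varepsilon\theta))},$$
where $k$ bounds the number of states in which a subtask can end and $b$ is at most the number of distinct labels. The exponent does not depend on the height of the hierarchy. The method also applies to recursive machines, which in general have no finite flattening.

2. We give a *fully polynomial* scheme for bounded $k$ (Section 4). Both schemes work with sampled dynamics, using a number of samples that does not depend on the HRM (Section 5).

3. We prove *matching lower bounds* (Section 6). The bounds on time assume the Exponential Time Hypothesis (ETH). The bound on the number of options is unconditional.

All proofs are in the appendices.

## 2. Background

**Reinforcement Learning.** A labeled Markov decision process (MDP) has finite sets of states $S$ and actions $A$, rational transition probabilities, an initial state $s_0$, and a function that assigns to each state a *label*, which is a set of propositions. Unless stated otherwise, the discount factor is a rational $\gamma\in(0,1)$. Policies may be randomized and may depend on the whole history.

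**Hierarchies of Reward Machines.** We use the model of Furelos-Blanco et al. (2023). An HRM is a set of finite-state machines, one of which is the root. An edge from $u$ to $u'$ marked $M\mid\phi$ calls the machine $M$ under a propositional formula $\phi$, and control resumes at $u'$ when $M$ accepts. The leaf machine $M_\top$ accepts immediately.

On reading a label, the HRM looks for a chain of nested calls from its current state down to $M_\top$ whose formulas all hold. There is at most one such chain. The HRM follows it if it exists and stays put otherwise. Accepting and rejecting states have no outgoing edges, and calls are not circular.

The HRM reads the labels of the visited states, and the agent earns reward 1 when the root accepts. Let $T$ be the number of steps until then, with $T=\infty$ if this never happens. With the convention $\gamma^\infty=0$, also for $\gamma=1$, we write
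$$V^\pi_\gamma=\mathbb E^\pi[\gamma^T],\qquad V^*_\gamma=\sup_\pi V^\pi_\gamma .$$
This is the usual return multiplied by $\gamma$. The size $N$ counts the bits of the MDP, the HRM and $\gamma$.

**Example 1.** Let $M_1$ wait for two events in order, and let $M_{i+1}$ call $M_i$ twice. The hierarchy rooted at $M_h$ has $3h$ states and requires $2^h$ events (Furelos-Blanco et al., 2023). Its optimal value is doubly exponentially small in $h$, so every policy is additively close to optimal, including one that never finishes.

## 3. Formalization of the Problem

Example 1 shows that additive error says little about long tasks. We measure performance in units of time instead.

**Definition 1.** The *effective completion time* of $\pi$ is $\tau^\pi=\log_\gamma V^\pi_\gamma$. The policy is *$(1+\varepsilon)$-optimal* if $\tau^\pi\le(1+\varepsilon)\inf_{\pi'}\tau^{\pi'}$, that is, if
$$V^\pi_\gamma\ge (V^*_\gamma)^{1+\varepsilon}.$$

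If $T$ is deterministic, then $\tau^\pi=T$. In general, $\tau^\pi$ is the certainty equivalent of $T$ (Howard and Matheson, 1972). The guarantee implies an additive one, since $x-x^{1+\varepsilon}\le\varepsilon/e$ on $[0,1]$. A constant-factor approximation of $V^*_\gamma$ itself is NP-hard (Proposition 1).

We will often use Jensen's inequality in the form
$$V^\pi_{\gamma^{1+\varepsilon}}\ge (V^\pi_\gamma)^{1+\varepsilon}.\tag{1}$$

Our algorithms work in a model that also allows recursion.

**Definition 2.** A *pushdown MDP* has finite sets of states $S$, actions $A$ and stack symbols $Z$, an initial state, and a nonempty initial stack. When action $a$ is taken in state $s$ with $z$ on top, the state becomes $s'$ and $z$ is replaced by the word $\alpha$ with probability $p(s',\alpha\mid s,z,a)$. These transitions are listed explicitly. The top is the leftmost symbol, and $T$ is the time at which the stack becomes empty.

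The *subtask* $z$ is the process started with stack $z$. Its *exits* $E(z)$ are the states in which it can end, over all starting states and policies. The *number of exits* is $k=\max(1,\max_z|E(z)|)$. The *branching* $b$ is the largest number of distinct words that can replace one symbol.

A pushdown MDP is *binary* if its initial stack is one symbol $z_0$ and every replacement word has length at most two.

**Lemma 1.** *An MDP with an HRM can be converted in polynomial time into a pushdown MDP with the same policies and the same $T$. Its symbols are the non-accepting RM states, and its branching is at most the number of distinct labels in the MDP. Every pushdown MDP can be made binary in the same sense, without increasing $b$ or $k$.*

We disregard the trivial case $T=0$. The parameters $b$ and $k$ of an MDP with an HRM are those of this pushdown MDP, so both are at most $|S|$.

**Example 2.** The handcrafted CraftWorld tasks of Furelos-Blanco et al. have at most 12 labels. Each machine ends on one of at most two object types, each type occupies at most two cells, and the agent has four orientations. Hence $b\le12$ and $k\le16$.

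Finally, we measure how much a policy reuses its behaviors.

**Definition 3.** An *option* is a policy for a subtask. A policy *uses at most $m$ options* if there is a set of $m$ options with the following property. After every history of positive probability, the policy behaves like one of them until the subtask currently on top is completed. Which one it follows may depend on the entire history.

## 4. Policy Computation in HRMs

We work with a binary pushdown MDP. Each step consumes one occurrence of a symbol, and we regard the occurrences that replace it as its children. A completed run is then a binary tree with $T$ nodes, whose root has depth 0.

The algorithm plans exactly inside *windows* of $L$ consecutive depths. A subtask that begins at the bottom of a window is told only which exit to aim for.

**Option Types.** Let $I=Z\times S\times S$. For each $(z,s,t)\in I$ we keep a *goal option* $o_{z,s,t}$, which tries to complete $z$ from $s$ at the exit $t$. We also keep a number $x_{z,s,t}\in[0,1]$ that is at most its value $\mathbb E[\gamma^T\mathbf 1\{s_T=t\}]$.

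A *window option* $\omega_j(z,v)$ plans $j$ levels down, given a payoff $v\in[0,1]^S$ on the exits.

**Policies.** Define vectors $B^x_j(z,v)\in[0,1]^S$ by
$$\begin{aligned}
B^x_0(z,v)(s)&=\max_t\;x_{z,s,t}\,v(t),\\
B^x_j(z,v)(s)&=\gamma\max_a\sum_{s',\alpha}p(s',\alpha\mid s,z,a)\,B^x_{j-1}(\alpha,v)(s').
\end{aligned}\tag{2}$$
For the empty word and for words of length two, set
$$B^x_j(\langle\rangle,v)=v,\qquad B^x_j(z'z'',v)=B^x_j\big(z',B^x_j(z'',v)\big).$$

The option $\omega_0(z,v)$, started in $s$, picks a maximizing $t$ and runs $o_{z,s,t}$. For $j\ge1$, the option $\omega_j(z,v)$ takes a maximizing action. If $z$ is replaced by $z'$, it runs $\omega_{j-1}(z',v)$. If $z$ is replaced by $z'z''$, it runs $\omega_{j-1}(z',B^x_{j-1}(z'',v))$ and then $\omega_{j-1}(z'',v)$.

**Algorithm.** Let $e_t$ be the indicator vector of $t$. All arithmetic is floating point, rounded down.

1. Set $x=0$, and let every goal option repeat a fixed action.
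2. Repeat $|I|$ times: simultaneously for all $(z,s,t)$, replace $x_{z,s,t}$ by $B^x_L(z,e_t)(s)$ and $o_{z,s,t}$ by $\omega_L(z,e_t)$. The new options call those of the previous round.
3. Choose $r\in\{1,\dots,L\}$ maximizing $\hat V=B^x_r(z_0,\mathbf 1)(s_0)$. Return $\hat V$ and $\pi=\omega_r(z_0,\mathbf 1)$.

Our main result says that restricting the context in this way costs no more than a small change in the discount factor.

**Theorem 1.** *For every pushdown MDP, every $\gamma\in(0,1]$ and every integer $L\ge1$, the algorithm runs in time $(2b)^L\,\mathrm{poly}(N,L)$ and returns a deterministic policy $\pi$ and a number $\hat V$ with*
$$V^\pi_\gamma\ \ge\ \hat V\ \ge\ V^*_{\gamma\,(3k)^{-1/L}} .$$
*The same expression bounds the number of options that $\pi$ uses.*

The proof (Appendix B.1) rests on three facts. Aiming at a single exit loses at most a factor $k$. Averaging over the offset $r$ ensures that this loss is paid only once per $L$ steps. Lastly, at the cost of a constant factor, each goal option needs to call only goal options of strictly larger value. The third fact is why $|I|$ rounds suffice even under recursion.

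Taking $L\ge\ln(3k)/(\varepsilon\theta)$ and applying (1) gives the approximation scheme. Taking $L=1$ gives the last claim below.

**Corollary 1.** *A $(1+\varepsilon)$-optimal policy can be computed in time $\mathrm{poly}(N)\cdot(2k)^{O(\log(2b)/(\varepsilon\theta))}$. For fixed $\gamma$ and $\varepsilon$ this is $N^{O(\log N)}$, and it is polynomial for HRMs over a fixed set of propositions. A $(1+\ln(3k)/\theta)$-optimal policy can always be computed in polynomial time.*

**Bounded Exits.** When $k$ is bounded, the dependence on the accuracy and on the horizon $1/(1-\gamma)$ can be made polynomial. The proof of Theorem 1 shows that runs of polynomial depth carry enough of the value. For such runs we maintain approximate Pareto sets of exit vectors (Appendix B.2).

**Theorem 2.** *For every pushdown MDP and $0<\varepsilon\le1$, a deterministic policy $\pi$ and a number $\hat V$ with $V^\pi_\gamma\ge\hat V\ge(V^*_\gamma)^{1+\varepsilon}$ can be computed in time*
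$$\left(\frac{N}{\varepsilon(1-\gamma)}\right)^{O(k)}.$$

**General Rewards.** Suppose that transitions carry rewards in $[0,1]$, and let $J^\pi_\gamma=\mathbb E^\pi\sum_{n\ge1}\gamma^n r_n$, with supremum $J^*_\gamma$. This covers pushdown reward machines (Varricchione et al., 2025) with nonnegative rewards and no silent transitions.

**Corollary 2.** *A policy with $J^\pi_\gamma\ge J^*_{\gamma(3k+6)^{-2/L}}$ can be computed in time $(2b+2)^L\,\mathrm{poly}(N,L)$.*

## 5. Learning Policies from Samples

Suppose that the labels are known and the transition probabilities are not. We assume that next states can be sampled for any state-action pair, and that all nonzero probabilities are at least a known $p_{\min}$.

**Corollary 3.** *Let $0<\varepsilon\le1$, and build the empirical MDP from*
$$O\!\left(\frac{\log(2|S||A|/\delta)}{p_{\min}\,\varepsilon^2(1-\gamma)^2}\right)$$
*samples per state-action pair. With probability at least $1-\delta$, the following holds for all HRMs at once: every $(1+\varepsilon/8)$-optimal policy for the empirical MDP is $(1+\varepsilon)$-optimal for the true MDP.*

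For tasks such as Example 1, a near-optimal policy can therefore be learned from exponentially fewer samples than there are steps in one successful episode. Corollaries 2 and 3 are proved in Appendix B.3.

## 6. Lower Bounds

All bounds in this section hold for ordinary, non-recursive HRMs. They use one task, in which the call stack stores a word and the environment tests a random fingerprint of it (Appendix C).

### 6.1. Number of Options

**Theorem 3.** *Fix $\gamma\in(0,1)$ and $\varepsilon>0$. For every sufficiently large prime $q$ and every $2\le d\le q$, there are an MDP and an HRM with $d+2$ propositions, branching at most $d+1$, and size $q\le N\le q^{O(1)}$, for which every $(1+\varepsilon)$-optimal policy uses more than*
$$q^{\ln d/(10\varepsilon\theta)-2}$$
*options.*

For $d=q$ this is $N^{\Omega(\log N/(\varepsilon\theta))}$, which matches Theorem 1. Thus a polynomial library of options cannot guarantee any constant approximation ratio, however the options are trained.

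### 6.2. Running Time

Call $\hat V$ an *$\varepsilon$-estimate* if $(V^*_\gamma)^{1+\varepsilon}\le\hat V\le V^*_\gamma$. Both of our schemes return one.

We use ETH in the following equivalent form (Impagliazzo et al., 2001): for some $\sigma>0$, satisfiability of 3-CNF formulas with $n$ clauses cannot be decided in deterministic time $O(2^{\sigma n})$.

**Theorem 4.** *Assume ETH. There is $c>0$ such that, for every fixed $\gamma\in(0,1)$, no deterministic algorithm computes $\varepsilon$-estimates for HRMs*

- *(a) for a fixed $\varepsilon>0$, in time $O(N^{c\ln N/(\varepsilon\theta)})$;*
- *(b) for a fixed $\varepsilon>0$ and a fixed bound $b\ge3$ on the branching, in time $O(N^{c\ln b/(\varepsilon\theta)})$, provided that this exponent is at least 1;*
- *(c) for a fixed bound $k\ge1/c$ on the exits, with $\varepsilon$ in the input, in time $O((N/\varepsilon)^{ck})$;*
- *(d) for $1+\varepsilon=o(\log N)$, in polynomial time.*

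*The same bounds hold for computing the next action of a deterministic $(1+\varepsilon)$-optimal policy.*

Parts (a)–(c) match Corollary 1 and Theorem 2. By (d) and Corollary 1, the best ratio achievable in polynomial time is $\Theta(\log N)$ under ETH. The same construction explains the scale used in Definition 1.

**Proposition 1.** *For some $a>0$ and every fixed $\gamma$, it is NP-hard to approximate $V^*_\gamma$ within a factor $2^{2^{N^a}}$.*

## 7. Related Work

**RMs and Composability.** The model and the question come from Furelos-Blanco et al. (2023). The closest later work is by Varricchione et al. (2025), whose policies for pushdown RMs see only the top few stack symbols. They give a sufficient condition for these policies to be optimal, checked by value iteration on the full product. Our guarantee needs no such condition. They also use marked palindromes to bound the size of counter-based policies, and our hard task adds a fingerprint test to that language. Kuric et al. (2024) obtain global optimality for flat automaton tasks from a basis of policies.

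**Hierarchical RL.** Passing exit values to subtasks is the classical way to improve on recursive optimality (Hauskrecht et al., 1998; Parr, 1998; Marthi et al., 2006; Wen et al., 2020). Covering all exit values can take exponentially many policies in $k$, and the resulting error bounds are additive. Infante et al. (2022) achieve global optimality in linearly solvable MDPs. Jonsson et al. (2026) bound the sample complexity of approaching the best policy built from locally optimal subtask policies. Watanabe et al. (2024) compose approximate Pareto curves of MDP components. Theorem 2 shares that approach, and adds a depth bound and a rounding scale suited to recursion and to doubly exponentially small values.

**Recursive MDPs.** Without discounting, optimal termination probabilities of multi-exit recursive MDPs cannot be approximated by any algorithm (Etessami and Yannakakis, 2015). With one exit, they can be approximated additively in polynomial time (Etessami et al., 2012). Hahn et al. (2022) prove convergence of recursive Q-learning in the single-exit and deterministic cases, and give a multi-exit PAC result without an efficiency guarantee. To our knowledge, Corollary 1 is the first subexponential relative approximation of the effective completion time for general HRMs or multi-exit models.

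**Techniques.** Averaging over offsets is the shifting technique of Baker (1994). Settling subproblems in order of value follows Knuth (1977). Pruning on a grid follows Papadimitriou and Yannakakis (2000). Checking a long witness with a short fingerprint goes back to Lipton (1990) and Condon (1993), and testing equality with coin flips to Freivalds (1981). The counting step in Theorem 3 is the usual argument behind the Johnson bound for Reed–Solomon codes.

## 8. Conclusions and Future Work

Near-global optimality over an HRM does not require flattening. For fixed discount and accuracy, a subtask needs only a logarithmic window of context and one target exit. This costs quasi-polynomial time and quasi-polynomially many options, and both costs are necessary (the first under ETH).

Our results are theoretical and *assume* a tabular environment and a given HRM. The exponent in Corollary 1 is large when $\gamma$ is close to 1, which Theorem 4 shows to be unavoidable. The guarantee concerns the discounted return, and it does not imply a comparable guarantee on $\mathbb E[T]$ or on the probability of success. Training goal and window options with function approximation is a natural next step.

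## A. Formalism Details

**Proof of Lemma 1.** Represent a configuration of the HRM by its current state followed by the pending return states, innermost first. Delete the accepting states from this word, since they return control at once. The root has accepted exactly when the word is empty.

Let $u$ be the first symbol and consider a label. If no chain of calls is enabled, $u$ is replaced by itself. Otherwise, let $u_0,\dots,u_m$ be the targets of the edges in the chain, outermost first. Then $u$ is replaced by $u_m\cdots u_0$, with accepting states deleted. A rejecting state is always replaced by itself, so it is never removed.

For each label, the machines that can be started are found bottom-up, so these words are computable in polynomial time. Each word depends only on $u$ and the label, which bounds $b$. Pairing the replacements with the MDP transitions gives the pushdown MDP. Its initial stack is the word obtained after reading the label of $s_0$.

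For the binary form, introduce a symbol $[\beta]$ for every nonempty suffix $\beta$ of a replacement word or of the initial stack. Whenever $u$ is replaced by $\alpha$, replace $[u\beta]$ by $[\alpha][\beta]$, omitting empty brackets. Erasing brackets is a bijection on histories that preserves probabilities and $T$. The symbol $[u\beta]$ has as many replacement words as $u$, and every exit of $[\beta]$ is an exit of the last symbol of $\beta$. ∎

An option for $[u\beta]$ restricts to an option for $u$, so upper bounds on the number of options transfer back to the original model. The sets $E(z)$ are computable in polynomial time by the standard saturation procedure for pushdown reachability.

## B. Policy Computation Details

### B.1. Proof of Theorem 1

Put $\kappa=3k$ and $F(x)_{z,s,t}=B^x_L(z,e_t)(s)$. By induction on $j$, the vector $B^x_j(z,v)$ is monotone in $x$ and $v$, and positively homogeneous in $v$.

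We write $\tilde B$ for the computed values and $x^n$ for the vector after $n$ rounds. The options are defined using the computed values.

**Precision and Time.** Each evaluation of $B_j$ makes at most $2b$ recursive calls and $R=\mathrm{poly}(N)$ other operations. An evaluation of $B_L$ therefore makes $O((2b)^L)$ calls in total.

Use mantissas of $M$ bits, and let $\rho=(1-2^{1-M})^R$. Monotonicity and homogeneity give $\tilde B_j\ge\lambda_jB_j$, where $\lambda_0=\rho$ and $\lambda_j=\rho\lambda_{j-1}^2$. Thus $M=O(L+\log N)$ ensures
$$2^{-1/L}B^x_j\le\tilde B^x_j\le B^x_j\qquad(0\le j\le L).\tag{3}$$

Suppose that all nonzero entries of $x$ and all nonzero numbers $\gamma p(\cdot\mid\cdot)$ are at least $\mu$. By the same recursion, each nonzero entry of $B^x_j(z,v)$ is at least $\mu^{2^{j+1}}$ times the least nonzero entry of $v$. The bit length of the floating-point exponents therefore grows by $O(L)$ per round. This proves the time bound.

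Each call creates one option. Apart from the initial constant options, each option takes at most one action before delegating to options created earlier. So the behavior on the top subtask is always one of these options, which proves the bound on their number.

**Soundness.** Call a run *$D$-shallow* if it is completed and all its nodes have depth less than $D$. Suppose that every goal option satisfies
$$\mathbb E\big[\gamma^T\mathbf 1\{s_T=t,\ D\text{-shallow}\}\big]\ge x_{z,s,t}.\tag{4}$$
We claim that $\omega_j(z,v)$, started in $s$, satisfies
$$\mathbb E\big[\gamma^Tv(s_T)\mathbf 1\{(D+j)\text{-shallow}\}\big]\ge\tilde B^x_j(z,v)(s).\tag{5}$$
For $j=0$, keep only the runs that end in the chosen exit and use (4). For $j\ge1$, condition on the first step and apply the induction hypothesis. If the replacement is $z'z''$, apply it first to $z''$, conditionally on the exit of $z'$, and then to $z'$. Rounding down preserves the inequality.

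Initially (4) holds with $D=0$, and by (5) it holds with $D=nL$ after round $n$. Hence the returned policy satisfies
$$V^\pi_\gamma\ge\mathbb E^\pi\big[\gamma^T\mathbf 1\{L(|I|+1)\text{-shallow}\}\big]\ge\hat V.\tag{6}$$

**Penalized Values.** For a completed run and $0\le j\le L$, let $C_j$ be the number of nodes at depths $j,j+L,j+2L,\dots$. Define
$$W_j(z,v)(s)=\sup_\omega\ \mathbb E^\omega\big[\gamma^T\kappa^{-C_j}v(s_T)\big],$$
where $\omega$ ranges over all policies for subtask $z$ started in $s$, and incomplete runs contribute zero. Put
$$w_{z,s,t}=\tfrac13\,W_L(z,e_t)(s).$$
We claim that
$$W_j(z,v)\le B^w_j(z,v)\qquad(0\le j\le L).\tag{7}$$
Since $C_0=1+C_L$ and $|E(z)|\le k$,
$$W_0(z,v)(s)=\frac1\kappa W_L(z,v)(s)\le\frac3\kappa\sum_{t\in E(z)}w_{z,s,t}v(t)\le\max_t w_{z,s,t}v(t).$$
This is (7) for $j=0$.

For $j\ge1$, the count $C_j$ is the sum of the counts $C_{j-1}$ of the root's subtrees. Condition on the first step. If the replacement is $z'z''$, also condition on the history until $z'$ ends, say in state $t$. What remains is a policy for $z''$, so it contributes at most $W_{j-1}(z'',v)(t)$. The two subtrees together then contribute at most $W_{j-1}(z',W_{j-1}(z'',v))(s')$. Thus $W$ satisfies the second line of (2) with $\le$ in place of equality, and (7) follows by induction and monotonicity. In particular,
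$$F(w)\ge3w.\tag{8}$$

**Convergence.** For $\mu\ge0$, let $w^{>\mu}$ be $w$ with all entries at most $\mu$ set to zero. We claim that, for $v,v'\in[0,1]^S$,
$$v\le v'+\mu\mathbf 1\quad\Longrightarrow\quad B^w_j(z,v)\le B^{w^{>\mu}}_j(z,v')+\mu\mathbf 1.\tag{9}$$
For $j=0$, a term $w_{z,s,t}v(t)$ is at most $\mu$ if $w_{z,s,t}\le\mu$. Otherwise it is at most $w^{>\mu}_{z,s,t}v'(t)+\mu$.

For the induction step, note that the conclusion of (9) has the same form as its premise. The implication therefore extends to words of length two with the same $\mu$. Averaging, maximizing and multiplying by $\gamma$ preserve it.

Taking $\mu=w_i$ in (9) and using (8), we obtain
$$F(w^{>w_i})_i\ge2w_i\qquad(i\in I).\tag{10}$$
Order $I$ by nonincreasing $w_i$. We show by induction that $x^n_i\ge w_i$ for the first $n$ indices. Let $i$ be among the first $n+1$. Every entry of $w$ strictly larger than $w_i$ is among the first $n$, so $x^n\ge w^{>w_i}$. By (3) and (10),
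$$x^{n+1}_i\ge\tfrac12F(x^n)_i\ge w_i.$$
Hence $x^{|I|}\ge w$.

**Choice of Offset.** By (3) and (7), it follows that
$$\hat V\ge2^{-1/L}\max_{1\le r\le L}W_r(z_0,\mathbf 1)(s_0).$$
Every node other than the root is counted by exactly one of $C_1,\dots,C_L$, so these sum to $T-1$. For any policy $\pi'$, the inequality of arithmetic and geometric means gives
$$\hat V\ge2^{-1/L}\,\mathbb E^{\pi'}\Big[\gamma^T\frac1L\sum_{r=1}^L\kappa^{-C_r}\Big]\ge2^{-1/L}\,\mathbb E^{\pi'}\big[\gamma^T\kappa^{-(T-1)/L}\big]\ge V^{\pi'}_{\gamma\kappa^{-1/L}},$$
where the last step uses $\kappa\ge2$. Taking the supremum over $\pi'$ and combining with (6) proves the theorem. ∎

### B.2. Proof of Theorem 2

Put
$$\varepsilon'=\varepsilon/8,\qquad\eta=\varepsilon'(1-\gamma),\qquad\gamma'=\gamma e^{-\eta}\ge\gamma^{1+\varepsilon'}.$$
Let $L=\lceil3k/\eta\rceil$ and $D=L(|I|+1)$, so that $D=\mathrm{poly}(N,1/\eta)$.

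Consider the policy of Theorem 1 for this $L$, which we use only in the analysis. Since $L\ge\ln(3k)/(\varepsilon'\theta)$, its $D$-shallow runs have value at least $(V^*_\gamma)^{1+\varepsilon'}$, by (1) and (6). Applying Jensen's inequality once more, this policy satisfies
$$U:=\mathbb E\big[(\gamma')^T\mathbf 1\{D\text{-shallow}\}\big]\ge(V^*_\gamma)^{(1+\varepsilon')^2}.\tag{11}$$

**Exit Vectors.** Given an option for $z$ started in $s$, its *depth-$j$ exit vector under discount $g$* is
$$f(t)=\mathbb E\big[g^T\mathbf 1\{s_T=t,\ j\text{-shallow}\}\big].$$
It is supported on $E(z)$ and is zero for $j=0$. For the options of Theorem 1 and $j\ge1$, it has the form
$$f=g\sum_{s',\alpha}p(s',\alpha\mid s,z,a)\,f_{s',\alpha}.\tag{12}$$
Here $f_{s',\langle\rangle}=e_{s'}$, and $f_{s',z'}$ is a depth-$(j-1)$ exit vector for $(z',s')$. Moreover,
$$f_{s',z'z''}=\sum_{t\in E(z')}f'(t)f''_t,$$
where $f'$ and $f''_t$ are depth-$(j-1)$ exit vectors for $(z',s')$ and $(z'',t)$. Conversely, any choice of an action and of options on the right of (12) defines an option with exit vector $f$.

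**Algorithm.** We compute lists $\mathcal F_j(z,s)$ for $j\le D$, starting from $\mathcal F_0(z,s)=\{0\}$. To obtain $\mathcal F_j$, evaluate (12) with $g=\gamma$ on the lists $\mathcal F_{j-1}$, one scaling or addition at a time. Two lists are added by forming all pairwise sums. For $\alpha=z'z''$, treat each $f'$ separately and take the union of the results. Finally, take the union over actions. We *prune* after every operation, as described below.

Let $R=\mathrm{poly}(N)$, with $R\ge k$, bound the number of scalings, additions and prunings that produce one vector of $\mathcal F_j$ from $\mathcal F_{j-1}$. Put $\xi=\eta/(2R)$ and $\zeta=\xi/(2RD)$. Each arithmetic operation is rounded down, losing at most a factor $e^{-\xi}$.

Give each $y\in(0,1]$ an integer *key* within distance 1 of $(4/\zeta)\ln(1+\ln(1/y))$, and give 0 its own key. If $y,y'>0$ have the same key, then $1+\ln(1/y')\le(1+\zeta)(1+\ln(1/y))$, so
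$$y'\ge e^{-\zeta}y^{1+\zeta}.\tag{13}$$
Pruning keeps one vector for each tuple of keys.

By recording how each vector was formed, we obtain an option whose exit vector under $\gamma$ dominates it. We return the option in $\mathcal F_D(z_0,s_0)$ with the largest computed coordinate sum $\hat V$. Thus $V^\pi_\gamma\ge\hat V$.

**Time.** From one level to the next, the least nonzero number is at worst squared and multiplied by $2^{-\mathrm{poly}(N)}$. All nonzero numbers are therefore at least $\exp(-2^D\mathrm{poly}(N))$. They have floating-point representations of polynomial length and take $\mathrm{poly}(N,1/\eta)$ distinct keys. Each list is supported on at most $k$ coordinates, so a pruned list has $(N/\eta)^{O(k)}$ vectors. The time bound follows.

**Accuracy.** For $1\le c\le1+\xi$ and a vector $f$ with entries in $[0,1]$, say that $\tilde f$ *$(n,c)$-covers* $f$ if $\tilde f\ge(e^{-n\xi}f)^c$ coordinatewise. Increasing $n$ or $c$ preserves this relation. The operations affect it as follows.

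- Scaling both vectors by $p\in[0,1]$ preserves it, because $p\ge p^c$.
- If $\tilde f'$ and $\tilde f''$ $(0,c)$-cover $f'$ and $f''$, then $\tilde f'(t)\tilde f''$ $(0,c)$-covers $f'(t)f''$.
- Adding two $(n,c)$-covers gives an $(n+1,c)$-cover, because $y^c+y'^c\ge2^{1-c}(y+y')^c$.
- Rounding increases $n$ by at most one.
- Pruning turns $(n,c)$ into $(n+1,c(1+\zeta))$, by (13).

Let $c_j=(1+\zeta)^{Rj}$, which is at most $1+\xi$ for $j\le D$. We claim that each depth-$j$ exit vector $f$ under $\gamma'$ of an option of Theorem 1 is $(0,c_j)$-covered by a vector of the corresponding list $\mathcal F_j$.

This is trivial for $j=0$. For $j\ge1$, follow the expression (12) for $f$ through the computation, starting from the covers at level $j-1$. The algorithm multiplies by $\gamma$ where $f$ has $\gamma'$. It therefore retains a vector
$$\tilde f\ge\big(e^{-2R\xi}(\gamma/\gamma')f\big)^{c_j}=f^{c_j},$$
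as claimed.

Summing at most $k$ coordinates increases $n$ by at most $2k\le 2R$, so $\hat V\ge(e^{-\eta}U)^{1+\varepsilon'}$. Since $V^*_\gamma\le\gamma$, we have $e^{-\eta}\ge\gamma^{\varepsilon'}\ge(V^*_\gamma)^{\varepsilon'}$. With (11), this gives
$$\hat V\ge(V^*_\gamma)^{((1+\varepsilon')^2+\varepsilon')(1+\varepsilon')}\ge(V^*_\gamma)^{1+\varepsilon}.\qquad∎$$

### B.3. Proofs of Corollaries 2 and 3

**Proof of Corollary 2.** Make the pushdown MDP binary. Add a bottom symbol $\#$ and two absorbing states, *win* and *lose*.

Consider a step in an original state, with an original symbol on top and expected reward $\bar r$. With probability $\gamma$, it now proceeds as before. With probability $(1-\gamma)\bar r$, it pops and enters *win*. Otherwise, it pops and enters *lose*. The new states pop one original symbol per step. The symbol $\#$ is popped only in *win*, and in any other state it stays forever.

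The new process has branching at most $b+1$ and at most $k+2$ exits. If *win* is entered at step $n$, then at most $n-1$ original symbols remain, so $T\le2n$. Hence, for every policy and every $\lambda\in(0,1]$,
$$V^\pi_1=\tfrac{1-\gamma}\gamma J^\pi_\gamma,\qquad V^\pi_\lambda\ge\tfrac{1-\gamma}\gamma J^\pi_{\gamma\lambda^2}.$$
Apply Theorem 1 with discount 1 and take $\lambda=(3k+6)^{-1/L}$. ∎

**Proof of Corollary 3.** Let $\varepsilon'=\varepsilon/8$ and $\eta=\varepsilon'(1-\gamma)$. By the multiplicative Chernoff bound and a union bound, with probability at least $1-\delta$ every empirical transition probability is within a factor $e^{\pm\eta}$ of the true one.

On this event, for every HRM and policy, the probabilities of a run of length $T$ in the two models are within a factor $e^{\pm\eta T}$. Since $\gamma e^{-\eta}\ge\gamma^{1+\varepsilon'}$, inequality (1) shows that the value of a policy in either model is at least its value in the other raised to the power $1+\varepsilon'$. Apply this once to the given policy and once to the optimal value. The total exponent is $(1+\varepsilon')^3\le1+\varepsilon$. ∎

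## C. Lower Bound Details

### C.1. The Mirror Task

**The HRM.** The propositions are $d\ge2$ digits $0,\dots,d-1$, together with $\star$ and $\mathsf{ok}$. Let $[y]$ be the conjunction saying that digit $y$ holds and no other digit does. The machines are as follows.

- $M_0$ accepts after reading $\star$ three times.
- For $1\le i\le h$ and each digit $y$, the machine $M_i$ has a path from its initial state to its accepting state with edges $M_\top\mid[y]$, then $M_{i-1}\mid\top$, then $M_\top\mid[y]$. Reading a different digit in place of the last edge leads to a rejecting state.
- The root calls $M_h$ and then accepts on $\mathsf{ok}$.

This HRM is deterministic, has size $\mathrm{poly}(d,h)$, and has branching at most $d+1$.

**The Environment.** A state consists of the step number, the current label and a *register*. The initial label is empty. An episode has four phases.

1. In $h$ steps, digits $y_1,\dots,y_h$ are emitted. The register is empty.
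2. In three steps, $\star$ is emitted. The register is still empty after the first. The second stores a uniformly random *challenge* $r$ in it. The third initializes the rest of the register.
3. In $h$ steps, the agent chooses digits, which are emitted and used to update the register. The HRM rejects unless they are $y_h,\dots,y_1$.
4. In one step, $\mathsf{ok}$ is emitted if the register passes a test. Otherwise, the environment enters an absorbing state with an empty label.

Every successful run has length $T_0=2h+4$. The value of a policy is therefore $\gamma^{T_0}$ times its probability of success. Throughout this appendix, $\eta=\varepsilon\theta$.

### C.2. Proof of Theorem 3

Let $h=\lfloor\ln q/(10\eta)\rfloor$, so that $1\le h\le\sqrt q$ for large $q$. The digits of phase 1 are independent and uniform. View them as elements of $\mathbb F_q$, and put $f_y(r)=\sum_iy_ir^{i-1}$.

The challenge is $r\in\mathbb F_q$. In the third $\star$ step, after seeing $r$, the agent announces an element $g\in\mathbb F_q$. The register keeps $r$ and an accumulator, which starts at $-g$ and receives the terms $y_ir^{i-1}$ during phase 3. The test is that the accumulator equals zero.

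There are $O(hdq^2)$ states and $q$ actions, so $q\le N\le q^{O(1)}$. An unrestricted policy announces $f_y(r)$ and always succeeds. A $(1+\varepsilon)$-optimal policy must therefore succeed with probability at least
$$\gamma^{\varepsilon T_0}=e^{-\eta(2h+4)}\ge e^{-4\eta}q^{-1/5}.\tag{14}$$

Now consider a policy that uses at most $m$ options. After the first $\star$, the environment state and the top symbol are the same for all words $y$, and $r$ has not been drawn. The option followed at that moment runs until $M_0$ accepts, so it determines the announcement as a function of $r$.

The probability of a correct announcement is linear in the randomized choice of an option for each $y$, and in the randomization of each option. To bound it from above, we may take all of these to be deterministic. The words then split into at most $m$ nonempty classes $Y_j$, with one function $g_j:\mathbb F_q\to\mathbb F_q$ for each class.

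Let $\varphi_j(r)$ be the fraction of $y\in Y_j$ with $f_y(r)=g_j(r)$. Distinct polynomials $f_y$ agree on fewer than $h$ points, so
$$\mathbb E_r[\varphi_j(r)^2]\le\Pr_{y,y'\in Y_j,\ r}\big[f_y(r)=f_{y'}(r)\big]\le\frac1{|Y_j|}+\frac hq.$$
By the Cauchy–Schwarz inequality, the probability of success is at most
$$\sum_j\frac{|Y_j|}{d^h}\,\mathbb E_r[\varphi_j(r)]\le\sqrt{\frac m{d^h}+\frac hq}.$$
If $m\le d^h/\sqrt q$, this is at most $\sqrt2\,q^{-1/4}$, which contradicts (14) for large $q$. Hence
$$m>d^h/\sqrt q\ge q^{\ln d/(10\eta)-3/2}.\qquad∎$$

### C.3. Proofs of Theorem 4 and Proposition 1

Take a 3-CNF formula with $n$ clauses and at most $3n$ variables, where $n$ is large. Constants hidden in $O(\cdot)$ in the exponents below are absolute once $n$ is large enough in terms of the fixed parameters.

For clause $j$, introduce two new bits. Let $\Delta_j$ be the sum of the values of its three literals, minus 1, minus the two new bits. Each $\Delta_j$ is an affine function of at most $5n$ bits, with values in $\{-3,\dots,2\}$. The formula is satisfiable exactly when some assignment makes every $\Delta_j$ zero.

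Split the bits into $h=\lceil5n/\beta\rceil$ blocks of $\beta$ bits, padding if necessary. Each block is a digit $y_i$, with $d=2^\beta$. In this subsection the *agent* chooses the digits of phase 1.

**A Polynomial Fingerprint.** Let $q\ge\max(d,n,5)$ be prime. Since the $\Delta_j$ are affine, we can write
$$P_y(r)=\sum_{j=1}^n\Delta_j(y)\,r^{j-1}=g_0(r)+\sum_{i=1}^hg_i(y_i,r)$$
over $\mathbb F_q$, with explicitly computable functions $g_i$. The accumulator starts at $g_0(r)$, receives the terms $g_i(y_i,r)$ in phase 3, and is tested for zero. The instance satisfies $q\le N\le q^{O(1)}$ and is built in time $q^{O(1)}$.

If the formula is satisfiable, then $V^*_\gamma=\gamma^{T_0}$. If $y$ is not a solution, then $P_y$ is a nonzero polynomial of degree less than $n$, fixed before $r$ is drawn. Writing $y$ then yields value at most $\gamma^{T_0}n/q$. Thus an $\varepsilon$-estimate decides satisfiability whenever
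$$q>n\,e^{\eta T_0}.\tag{15}$$
By Bertrand's postulate, we can satisfy (15) with
$$\ln N=O(\beta+\ln n+\eta T_0).$$

*Part (a).* Take $\beta=\Theta(\sqrt{\eta n})$. Then $\ln N=O(\sqrt{\eta n})$, and time $N^{c\ln N/\eta}$ is $2^{O(cn)}$. For small $c$, this contradicts ETH.

*Part (b).* Take $\beta=\lfloor\log_2(b-1)\rfloor$, so that the branching is at most $b$. Then $\ln N=O(\eta n/\ln b)$, and time $N^{c\ln b/\eta}$ is $2^{O(cn)}$. Since this exponent of $N$ is at least 1, the construction also takes time $2^{O(cn)}$.

*Part (d).* Fix a large constant $h_0$. Take $\beta=\lceil5n/h_0\rceil$ and a prime $q\in[d,2d]$. Then $T_0\le2h_0+4$ and $\ln(q/n)=\Omega(\ln N)$, so (15) holds for large $n$ whenever $\varepsilon=o(\log N)$. Since $N=2^{O(n/h_0)}$, any given polynomial running time contradicts ETH once $h_0$ is large enough.

**A Fingerprint with Few Exits.** For *part (c)*, assume $c\le1/8$, and let $K=\lfloor k/8\rfloor$ and $\beta=1$. Divide the functions $\Delta_j$ into $K$ groups of size at most $\lceil n/K\rceil$. If group $r$ consists of $\Delta_{j_0},\Delta_{j_1},\dots$, put
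$$G_r(y)=\sum_\ell4^\ell\Delta_{j_\ell}(y)=g_{r,0}+\sum_{i=1}^hg_{r,i}(y_i).$$
Since $|\Delta_j|\le3$, the integer $G_r(y)$ vanishes exactly when all functions in the group vanish. The terms on the right are integers bounded in absolute value by some $Q=2^{O(n/K)}$.

The register holds a uniform $r\in\{1,\dots,K\}$ and two bits. Each bit is initialized independently to 1 with probability $\frac12+\frac{g_{r,0}}{2Q}$. In step $m$ of phase 3, which reads $y_i$ with $i=h+1-m$, each bit is independently redrawn with probability $1/(m+1)$. A redrawn bit equals 1 with probability $\frac12+\frac{g_{r,i}(y_i)}{2Q}$.

The agent cannot affect these draws without being rejected. Each of the $h+1$ possible draws of a bit is its last with probability $1/(h+1)$. So, given $y$ and $r$, the final bits are independent, and each equals 1 with probability $\frac12+\frac{G_r(y)}{2Q(h+1)}$. The test is that they differ, which has probability
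$$\frac12\left(1-\frac{G_r(y)^2}{Q^2(h+1)^2}\right).$$

A solution therefore yields value $\gamma^{T_0}/2$. Any other word yields at most $(1-\nu)\gamma^{T_0}/2$, where $\nu=1/(KQ^2(h+1)^2)$. If $\varepsilon<\nu/(\theta T_0+1)$, then $(\gamma^{T_0}/2)^\varepsilon>1-\nu$, and an $\varepsilon$-estimate decides satisfiability.

To bound the exits, add to each label a proposition naming its step number. Make each edge into an accepting state also require the step at which that machine is due to finish. All exits of a subtask then share one step number. There are at most $8K\le k$ such states, given by $K$ challenges, four pairs of bits and two labels.

We have $N=\mathrm{poly}(n)$ and can take $1/\varepsilon=2^{O(n/K)}\mathrm{poly}(n)$. For fixed $k$, time $(N/\varepsilon)^{ck}$ is then $2^{O(cn)}\mathrm{poly}(n)$, which contradicts ETH for small $c$.

**Policies.** In each construction, if the formula is satisfiable, a deterministic $(1+\varepsilon)$-optimal policy must write a solution in phase 1. Computing its first $h$ actions and checking them decides satisfiability. This completes the proof of Theorem 4. ∎

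**Proof of Proposition 1.** Use the polynomial fingerprint with $\beta=1$ and a prime $q\in[2n,4n]$. After emitting $\mathsf{ok}$, let the environment begin phase 1 again. Above the root, add $n$ machines, each calling the previous one twice.

The instance has size $\mathrm{poly}(n)$, and success requires passing $2^n$ consecutive tests. If the formula is satisfiable, then $V^*_\gamma=\gamma^{2^nT_0}$. Otherwise, each test is passed with conditional probability at most $1/2$, so $V^*_\gamma\le2^{-2^n}\gamma^{2^nT_0}$. For a sufficiently small constant $a>0$, an approximation within $2^{2^{N^a}}$ separates the two cases. ∎
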